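# Observed Control Revisited—A Short Proof of the Smoother Equivalence in Linear-Quadratic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamzezadeh and Petruska state that a Rauch–Tung–Striebel smoother, run on a state augmented with the control, solves unconstrained linear-quadratic model predictive control, and that its output converges to the infinite-horizon solution. This note derives both assertions from one telescoping identity. The proof uses no probability, penalty limit, inverse state covariance, or convergence theory for Riccati equations. Finite-horizon optimality holds for every reference, once a mismatch in the cross term of the original statement is corrected. Convergence to the unique minimizer holds whenever a finite infinite-horizon cost is attainable. For bounded references and a stabilizable plant, where the cost may be infinite, the same identity gives convergence to the unique overtaking optimal trajectory. Examples show that the correction and some restriction on the reference are necessary.

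**Index Terms.** Observed Control, Linear-Quadratic Tracking, Kalman Smoothing, Estimation Control Duality, Overtaking Optimality

## I. Introduction

Model predictive control (MPC) and fixed-interval smoothing both minimize a sum of stage terms along the trajectories of a dynamical system. A smoother can therefore compute controls, an idea also developed as input inference [3]. *Observed control* [1] applies the Rauch–Tung–Striebel (RTS) smoother [2] in this way. Its algorithms rest on Theorem 1 of [1], which says that the smoother returns the unique finite-horizon optimizer and converges to the infinite-horizon solution. The available routes to that theorem are reviewed first.

*Likelihood arguments*, including the one in [1], quote the fact that the smoother maximizes a posterior density [4]. The plant equation is then imposed by sending a penalty to infinity, and classical regulator theory [5] is invoked for the horizon limit. A complete proof along these lines must derive the smoother, justify the singular limit, and treat the reference over an infinite horizon.

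*Elimination arguments* identify the smoother with block Gaussian elimination [6], [7] or forward dynamic programming [8]. They start from an objective containing the inverse process covariance, which does not exist in observed control. Singular models can be handled by a constrained reformulation [9].

*Adjoint arguments* write the smoothed state as the filtered state plus a covariance times a costate. This representation goes back to Bryson and Frazier [10] and Bierman [11]; see also [8], [12], and [13, Prop. B.5]. It is the closest antecedent of the present proof, and equation (8) below is exactly this representation. By itself it says nothing about the horizon limit.

*Infinite-horizon tracking* requires a notion of optimality for divergent costs. Artstein and Leizarowitz [14] and Leizarowitz [15] established existence and uniqueness under the overtaking criterion, and [14] also examines the asymptotics of finite-time optimizers. Energy identities pairing state and costate are an established route to estimates that are uniform in the horizon [16], [17].

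The contribution of this note is a shorter, self-contained proof. The adjoint representation is used to verify the output of the smoother directly, which gives an exact formula for the excess cost of any competitor. Summing that formula proves optimality and uniqueness. Applying it to two horizons proves convergence when a finite cost is attainable. For bounded references, the formula reduces the horizon limit to a scalar difference inequality.

Section II fixes the problem and the smoother. Section III contains the whole proof of the equivalence theorem, and Section IV extends the convergence to persistent references. Section V gives the counterexamples and compares the proof with earlier ones.

## II. Preliminaries

Notation largely follows [1]. Subscripts $k(-)$ and $k(+)$ mark prior and posterior quantities, and the superscript $[N]$ marks the smoother output for horizon $N$. Weights are symmetric, $\|a\|_W^2=a^\top Wa$, and $\dagger$ is the Moore–Penrose inverse.

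### A. Model Predictive Control

The plant is $x_k=Ax_{k-1}+Bu_{k-1}$, with $x_0=x(0)$ and the previous control $u_{-1}$ given. Put $v_k=u_k-u_{k-1}$ and

$$
\chi_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\quad
\bar\chi=\begin{bmatrix}x(0)\\u_{-1}\end{bmatrix},\quad
\Phi=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad
G=\begin{bmatrix}0\\I\end{bmatrix},\quad
W=\begin{bmatrix}Q&M\\M^\top&R\end{bmatrix}.
$$

Control sequences correspond one-to-one to *admissible trajectories*, which are the solutions of

$$
\chi_0=\bar\chi+Gv_0,\qquad \chi_k=\Phi\chi_{k-1}+Gv_k\quad(k\ge1). \tag{1}
$$

Given targets $z_k$, the problem is to minimize over admissible trajectories

$$
J_N(\chi)=\sum_{k=0}^N\ell_k(\chi),\qquad
\ell_k(\chi)=\|\chi_k-z_k\|_W^2+\|v_k\|_{\tilde R}^2. \tag{2}
$$

**Assumption 1** (as in [1]). $Q\succ0$, $R\succ0$, $\tilde R\succ0$, $Q-MR^{-1}M^\top\succeq0$, and $(A,B)$ is stabilizable.

In particular $W\succeq0$. The stage cost printed in [1], for a state reference $x_{r,k}$, is

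$$
\|x_{r,k}-x_k\|_Q^2+\|u_k\|_R^2+2x_k^\top Mu_k+\|v_k\|_{\tilde R}^2, \tag{3}
$$

and the measurement used there is $z_k=(x_{r,k},0)$. For that measurement, (3) equals $\ell_k+2x_{r,k}^\top Mu_k$. The two costs thus agree when $M^\top x_{r,k}=0$. Otherwise the printed theorem can fail (Section V-A), and there are two ways to correct it:

- Keep the measurement, and read the cross term as $2(x_k-x_{r,k})^\top Mu_k$.
- Keep (3), and measure $z_k=W^{-1}(Qx_{r,k},0)$. Then (3) and $\ell_k$ differ by a constant independent of the controls, which is dropped. The inverse $W^{-1}$ is already required in [1], where it is the measurement covariance.

The targets in (2) are arbitrary, so both corrections are covered.

A *variation* $d$ is a difference of two admissible trajectories. It satisfies $d_k=\Phi d_{k-1}+Gw_k$ with $d_{-1}=0$, where $w_k$ is the difference of the control increments. Its energy is

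$$
E_N(d)=\sum_{k=0}^Ne_k(d),\qquad e_k(d)=\|d_k\|_W^2+\|w_k\|_{\tilde R}^2 .
$$

Since $\tilde R\succ0$ and $w_0,\dots,w_k$ determine $d_0,\dots,d_k$ linearly, $\sqrt{E_k}$ is a norm on variations restricted to times $0,\dots,k$.

### B. State Estimation

The smoother of [1] has process covariance $\grave Q=G\tilde R^{-1}G^\top$, measurement matrix $I$, and measurement covariance $W^{-1}$. It starts from $\chi_{0(-)}=\bar\chi$ and $P_{0(-)}=\grave Q$, and predicts by

$$
\chi_{k(-)}=\Phi\chi_{k-1(+)},\qquad P_{k(-)}=\Phi P_{k-1(+)}\Phi^\top+\grave Q. \tag{4}
$$

With $P=P_{k(-)}$, the Kalman gain is $K=P(P+W^{-1})^{-1}=(I+PW)^{-1}PW$, so $I-K=(I+PW)^{-1}$. The measurement update therefore reads

$$
(I+P_{k(-)}W)\chi_{k(+)}=\chi_{k(-)}+P_{k(-)}Wz_k,\qquad
(I+P_{k(-)}W)P_{k(+)}=P_{k(-)}. \tag{5}
$$

This form also defines the filter for singular $W$. Indeed, if $P\succeq0$, then $\det(I+PW)=\det(I+P^{1/2}WP^{1/2})>0$ and $P_{k(+)}=P^{1/2}(I+P^{1/2}WP^{1/2})^{-1}P^{1/2}\succeq0$.

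The backward pass starts from $\chi_N^{[N]}=\chi_{N(+)}$ and sets

$$
\chi_{k-1}^{[N]}=\chi_{k-1(+)}+L_{k-1}\big(\chi_k^{[N]}-\chi_{k(-)}\big),\qquad
L_{k-1}P_{k(-)}=P_{k-1(+)}\Phi^\top. \tag{6}
$$

The prior $P_{k(-)}$ can be singular, and any solution $L_{k-1}$ of the second equation may be used. One solution is $P_{k-1(+)}\Phi^\top P_{k(-)}^\dagger$, because (4) shows that $P_{k(-)}a=0$ implies $P_{k-1(+)}\Phi^\top a=0$. This is the usual RTS gain whenever the prior is invertible.

## III. Linear-Quadratic MPC Equivalence

### A. The Excess-Cost Identity

Fix $N$ and write $\chi=\chi^{[N]}$. Define costates backward from $\mu_N=0$ by

$$
\lambda_k=\mu_k+W(z_k-\chi_k),\qquad \mu_{k-1}=\Phi^\top\lambda_k\qquad(k=N,\dots,0).
$$

**Lemma 1.** *Let Assumption 1 hold. The smoother output $\chi$ is admissible, with $\tilde Rv_k=G^\top\lambda_k$. For every variation $d$ and $0\le k\le N$,*

$$
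\ell_k(\chi+d)-\ell_k(\chi)=e_k(d)+2\mu_k^\top d_k-2\mu_{k-1}^\top d_{k-1}. \tag{7}
$$

*Proof.* Backward induction gives

$$
\chi_k=\chi_{k(+)}+P_{k(+)}\mu_k=\chi_{k(-)}+P_{k(-)}\lambda_k. \tag{8}
$$

The first expression is correct at $k=N$. If it is correct at $k$, multiplying by $I+P_{k(-)}W$ and using (5) gives the second. Substituting the second into (6) gives the first at $k-1$.

By (8) and (4), $\chi_k-\Phi\chi_{k-1}=\grave Q\lambda_k$ for $k\ge1$, and $\chi_0-\bar\chi=\grave Q\lambda_0$. This is (1) with $v_k=\tilde R^{-1}G^\top\lambda_k$.

Finally, expanding the squares shows that the left side of (7) is $e_k(d)$ plus twice

$$
(\chi_k-z_k)^\top Wd_k+v_k^\top\tilde Rw_k
=(\mu_k-\lambda_k)^\top d_k+\lambda_k^\top(d_k-\Phi d_{k-1})
=\mu_k^\top d_k-\mu_{k-1}^\top d_{k-1}.\qquad\blacksquare
$$

### B. Optimality and Convergence

**Theorem 1.** *Let Assumption 1 hold.*

1. *For all targets and every $N$, the smoother output $\chi^{[N]}$ is the unique minimizer of (2).*
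2. *If some admissible trajectory has $J_\infty<\infty$, then $J_\infty$ has a unique minimizer $\chi^\star$, and $\chi_k^{[N]}\to\chi_k^\star$ for every $k$ as $N\to\infty$.*

*Proof.* Write $V_N=J_N(\chi^{[N]})$ and sum (7) over $k$. Since $d_{-1}=0$ and $\mu_N=0$, every admissible $y$ satisfies

$$
J_N(y)-V_N=E_N\big(y-\chi^{[N]}\big). \tag{9}
$$

This proves part 1.

For $k\le N\le N'$, taking $y=\chi^{[N']}$ in (9) gives

$$
E_k\big(\chi^{[N']}-\chi^{[N]}\big)\le J_N\big(\chi^{[N']}\big)-V_N\le V_{N'}-V_N.
$$

Thus $V_N$ is nondecreasing, and by (9) its limit $V$ is at most $\inf J_\infty<\infty$. The same inequality now shows that $\chi_k^{[N]}$ is Cauchy for every $k$.

The limit $\chi^\star$ is admissible, and $J_k(\chi^\star)=\lim_NJ_k(\chi^{[N]})\le V$ for every $k$. It therefore minimizes $J_\infty$, with value $V$. If $y$ is any minimizer, (9) gives $E_k(y-\chi^{[N]})\le V-V_N\to0$, so $y=\chi^\star$. $\blacksquare$

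*Remark.* The hypothesis of part 2 says only that the infinite-horizon minimization has a finite value. It holds for regulation and for all square-summable targets, because a stabilizing feedback $u_k=Fx_k$ produces an exponentially decaying trajectory. This is the only role of stabilizability so far.

## IV. Extension to Persistent References

A constant nonzero reference usually gives every trajectory infinite cost, so the infinite-horizon solution must be defined by comparing partial sums. An admissible $\chi^\star$ is *overtaking optimal* if $\liminf_k[J_k(y)-J_k(\chi^\star)]\ge0$ for every admissible $y$ [14], [15]. Constants added to the stage costs do not affect this criterion.

**Assumption 2.** The matrix $W$ is invertible, as the smoother of [1] requires, and some admissible $\bar y$ has $\beta=\sup_k\ell_k(\bar y)<\infty$.

Under Assumption 1, a stabilizing feedback supplies such a $\bar y$ for every bounded target sequence. The remark closing this section removes the invertibility condition.

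### A. A Bound Uniform in the Horizon

The next proof uses an indefinite Lyapunov function, a device from the theory of dichotomies [18].

**Lemma 2.** *Let Assumptions 1 and 2 hold. Then $\mu_k$ and $e_k(\bar y-\chi^{[N]})$ are bounded uniformly over $0\le k\le N<\infty$.*

*Proof.* Choose $F$ with $A+BF$ Schur stable, and put $\bar F=[\,FA\;\;\;FB-I\,]$. The matrix

$$
\Phi_F=\Phi+G\bar F=\begin{bmatrix}I\\F\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix}
$$

has the same nonzero eigenvalues as $A+BF$. Hence there are a norm $|\cdot|$ and $\rho\in(0,1)$ with $|\Phi_F^\top a|\le\rho|a|$ for all $a$. Since $G^\top\lambda_k=\tilde Rv_k$,

$$
\mu_{k-1}=\Phi_F^\top\mu_k+\big[\Phi_F^\top W(z_k-\chi_k)-\bar F^\top\tilde Rv_k\big].
$$

The bracket is bounded by a fixed multiple of $\sqrt{\ell_k(\chi)}$. Scale the norm so that this multiple is $\sqrt{1-\rho}$. Cauchy–Schwarz then gives

$$
|\mu_{k-1}|^2\le\rho|\mu_k|^2+\ell_k(\chi). \tag{10}
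$$

Let $d=\bar y-\chi$ and

$$
t_k=2\mu_k^\top d_k-|\mu_k|^2,\qquad q_k=(1-\rho)|\mu_k|^2+e_k(d).
$$

Combining (7) with (10) cancels $\ell_k(\chi)$ and gives the first inequality in

$$
t_k-t_{k-1}\le\beta-q_k,\qquad |t_k|\le Cq_k\qquad(0\le k\le N). \tag{11}
$$

The second holds because $W\succ0$, with $C$ independent of $k$ and $N$. Also $t_{-1}\le0\le t_N$.

Put $b=(C+1)\beta$. If $t_k\ge t_{k-1}$, then (11) forces $q_k\le\beta$, $|t_k|\le C\beta$, and $t_k-t_{k-1}\le\beta$. So both ends of any upward step lie in $[-b,b]$. Starting from $t_{-1}\le0$, the sequence cannot climb above $b$. Ending at $t_N\ge0$, it cannot have been below $-b$. Therefore $q_k\le\beta+2b$ by (11). $\blacksquare$

### B. Convergence to the Overtaking Optimum

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is an admissible $\chi^\star$ such that $\chi_k^{[N]}\to\chi_k^\star$ for every $k$. Every other admissible $y$ satisfies*

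$$
\lim_{k\to\infty}\big[J_k(y)-J_k(\chi^\star)\big]=E_\infty(y-\chi^\star)\in(0,\infty]. \tag{12}
$$

*In particular, $\chi^\star$ is the unique overtaking optimal trajectory.*

*Proof.* By Lemma 2 and a diagonal argument, every sequence of horizons tending to infinity has a subsequence along which $\chi_k^{[N]}$ and $\mu_k$ converge for each $k$. The limit $\chi^\star$ is admissible, and the limiting costates $\mu_k^\star$ are bounded. Summing (7) up to $k$ and passing to the limit gives, with $d=y-\chi^\star$,

$$
J_k(y)-J_k(\chi^\star)=E_k(d)+2\mu_k^{\star\top}d_k .
$$

The last term is $O(\sqrt{e_k(d)})$. If $E_\infty(d)<\infty$, it tends to zero. Otherwise it is $O(\sqrt{E_k(d)})$, and the right side tends to infinity. This proves (12) for every subsequential limit.

Two distinct subsequential limits would each be strictly better than the other in (12), which is impossible. Hence the whole sequence converges. By (12), $\chi^\star$ is overtaking optimal and no other trajectory is. $\blacksquare$

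*Remark (singular weights).* Theorem 2 remains true for the smoother (4)–(6) when $W$ is singular. Put $\epsilon_k^2=e_k(d)+e_{k-1}(d)$, with $e_{-1}=0$. Both $Wd_k$ and $w_k$ are $O(\sqrt{e_k(d)})$. The first block row of $W$ is $[\,Q\;\;M\,]$ with $Q$ invertible, so $d_k-d_{k-1}=O(\epsilon_k)$. It follows that

$$
(\Phi-I)d_k=\Phi(d_k-d_{k-1})-Gw_k=O(\epsilon_k).
$$

By backward induction every $\mu_k$ lies in $\operatorname{range}W+\operatorname{range}(\Phi^\top-I)$, and so $\mu_k^\top d_k=O(|\mu_k|\epsilon_k)$. In Lemma 2, add $e_k(d)/2$ to $t_k$ and replace $e_k(d)$ in $q_k$ by $\epsilon_k^2/2$. Then (11) and $t_{-1}\le0\le t_N$ still hold, and the lemma follows as before. In Theorem 2 the boundary term becomes $O(\epsilon_k)$, and the proof is otherwise unchanged.

## V. Case Studies and Discussion

The examples use the scalar data $A=0$, $B=Q=R=\tilde R=1$, and $x(0)=u_{-1}=0$, so that $x_k=u_{k-1}$. Each satisfies Assumption 1.

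### A. The Cross Term

Take $M=1/2$, $x_{r,0}=1$, and $N=0$. The printed cost (3) is $1+2u_0^2$, which is minimized at $u_0=0$. With the printed measurement $z_0=(1,0)$, the smoother minimizes $1-u_0+2u_0^2$ and returns $u_0=1/4$. One of the corrections in Section II-A is therefore needed.

Suppose instead that (3) is kept while $W$ is singular, so the smoother of [1] is undefined. Part 1 of Theorem 1 still holds after replacing $Wz_k$ by $(Qx_{r,k},0)$ in (5) and in the costates, since the proof uses the targets only through $Wz_k$. Convergence, however, can fail. For $M=-1$ and $x_{r,k}=1$, the sum of (3) is

$$
N+1+\sum_{k=0}^N\big(2v_k^2-2(N-k)v_k\big),
$$

so the optimal first control is $N/2$.

### B. Unrestricted References

Take $M=0$. The optimal controls satisfy

$$
4u_k-u_{k-1}-u_{k+1}=x_{r,k+1}\quad(0\le k<N),\qquad 2u_N=u_{N-1}.
$$

If $x_{r,1},\dots,x_{r,N-1}$ and $u_0$ vanish, these equations force all the controls, and then $x_{r,N}$, to vanish. The coefficient of $x_{r,N}$ in $u_0^{[N]}$ is therefore nonzero for $N\ge1$. The reference can then be chosen recursively so that $u_0^{[N]}=(-1)^N$. No convergence theorem can hold for all references.

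### C. Comparison with Earlier Proofs

The representation (8) is classical, as is the monotonicity of optimal values used in Theorem 1. The saving comes from verifying the smoother rather than deriving it. Admissibility follows from (8) directly, so no penalty limit is needed. Identity (9) supplies existence, uniqueness, and the Cauchy estimate together, without a likelihood, a multiplier theorem, or a block factorization. The infinite-horizon arguments compare trajectories only, and never require a covariance, gain, or Riccati solution to converge.

## VI. Conclusion

With its cross term corrected, the equivalence theorem of observed control follows from the single identity (7). The identity gives finite-horizon optimality for arbitrary targets, and convergence whenever a finite total cost is attainable. With one scalar inequality, it also gives convergence to the overtaking optimum for bounded targets and a stabilizable plant.
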